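\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\en}{\varepsilon_n}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\Dop}{D_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\title{Low-rank estimation by projected gradient descent:\\
Optimal rates and an operator-norm basin of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

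\begin{document}
\maketitle

\begin{abstract}
Chen and Wainwright gave general conditions under which projected
gradient descent on a low-rank factor converges geometrically to a
statistically accurate estimate. Their rate degrades with the sixth
power of the condition number of the target. Their theorem, like the
general theorems that followed it, also needs an initial point that is
accurate in Frobenius norm. We remove both restrictions. First, under
a subset of their hypotheses and with the same statistical error, we
prove a rate with no condition number factor, and show that no
deterministic first-order method has a better order of complexity.
Second, we show that one additional spectral constraint, which rotates
with the iterate, gives the same rate from an initial point that is
accurate only in operator norm, provided that the local conditions
hold on an operator-norm ball. For a target of rank $r$, the initial
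error may then be larger by a factor of order $\sqrt r$. Without the
constraint this conclusion is false, even for arbitrarily small
restricted isometry constants. The results are deterministic, and allow
convex constraints, concave losses and gradients that do not vanish at
the target. We apply them to matrix regression, sparse PCA and matrix
decomposition.
\end{abstract}

\section{Introduction}

A standard way to estimate a positive semidefinite matrix
$M^*\in\R^{d\times d}$ of rank $r$ is to write the unknown as $FF^\top$
with $F\in\R^{d\times r}$ \cite{BM}, and to run projected gradient
descent on $F$. The resulting program is nonconvex, so a guarantee must
say both how close to the target the method has to start, and how fast
it then converges.

Chen and Wainwright \cite{CW} answered these questions in considerable
generality. Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the singular values
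of a factor of $M^*$, let $\kappa=\sigma_1/\sigma_r$, and let $D(F)$ be
the Frobenius distance from $F$ to the set of such factors. They assume
local descent, Lipschitz and smoothness conditions, with curvature
$\alpha$, smoothness $\beta$ and statistical tolerance $\en$. Their main
result \cite[Theorem 2]{CW} states that if $D(F^0)\le(1-\tau)\sigma_r$,
then
\begin{equation}\label{EqCW}
D^2(F^t)\le\Big(1-c_\tau\frac{\alpha^2}{\kappa^6\beta^2}\Big)^tD^2(F^0)
+16\en^2 .
\end{equation}
Neither local convexity nor a vanishing gradient is required. The
authors point out two shortcomings. They leave the dependence on
$\kappa$ and $\tau$ as an open problem. They also note that the
Frobenius condition on $F^0$ costs a factor $r$ in the sample size for
matrix regression; it similarly costs a factor $\sqrt r$ in the
corruption level for matrix decomposition. The reason is that spectral
initializers are naturally accurate in \emph{operator} norm.

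In this paper, we address both points within the general theory.
\begin{itemize}
\item Theorem~\ref{ThmFro} keeps the algorithm, the basin and the
statistical error of \cite{CW}, and drops several hypotheses. It lowers
the number of iterations per constant-factor reduction of the error
from order $\kappa^6\beta^2/(c_\tau\alpha^2)$ to order
$\beta^2/\alpha^2+\beta/(\tau\alpha)$. If the gradient is locally
$\beta$-Lipschitz, then only the second term remains.
\item Theorem~\ref{ThmOp} gives the same guarantee in an operator-norm
basin, whose radius does not shrink with the rank. It applies to an
\emph{anchored} method, which confines each step to a spectral-norm
ball around a suitably rotated copy of the initial estimate.
\item Theorem~\ref{ThmLower} shows that the order $\beta^2/\alpha^2$ is
optimal under the hypotheses of \cite{CW}, and that the anchor cannot
be omitted from Theorem~\ref{ThmOp}.
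\end{itemize}

We next relate these results to the work since \cite{CW}. General local
theories have been developed for restricted strongly convex losses
without constraints \cite{BKS,WZG,CX}, and with constraints whose
projection is a rescaling \cite{Park}. Scaled gradient descent
\cite{TMC} also removes the condition number hidden in the ratio
$\beta/\alpha$, which we do not attempt here. None of these general
results covers concave losses under general convex constraints, and all
of them need a Frobenius-accurate start. Two ways around the latter
requirement are known. One is to refine the initial point by several
rank-$r$ projections of $d\times d$ matrices, under a small restricted
isometry constant \cite{Tu}. The other is to use the randomness of a
particular model to decouple the iterates from the data, as St\"oger and
Zhu \cite{SZ} did for Gaussian matrix sensing; see \cite{LH,CLY} for
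further model-specific results with linear dependence on the rank. To
our knowledge, Theorem~\ref{ThmOp} is the first general, deterministic
guarantee for a factorized gradient method with an operator-norm basin.

Several of our tools have precedents. The descent condition is a form
of the restricted secant inequality, for which the usual arguments give
a complexity quadratic in $\beta/\alpha$ \cite{KNS,GE}. Our oracle lower
bound adapts the adversary of Guille-Escuret et al.\ \cite{GE}.
Potentials that add a squared distance to a function gap are classical
in convex optimization \cite{BG}, and smoothness inequalities with a
slack term appear in \cite{ANW,DGN}. Keeping the iterates near the
initial point was used, with distances of Frobenius type, in
\cite{KMO,SL}. The main new ingredients are the rotating spectral ball
and the alignment bound in Lemma~\ref{LemStable}.

\paragraph{Notation:}
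We write $\fro\cdot$ and $\op\cdot$ for the Frobenius and operator
norms, $\ip\cdot\cdot$ for the trace inner product, and $\|\cdot\|$ for
the Euclidean norm of a vector. The sum and the maximum of the Euclidean
row norms of $F$ are $\|F\|_{2,1}$ and $\|F\|_{2,\infty}$. The orthogonal
group is $O(r)$, and $\Pi_K$ is the Euclidean projection onto a closed
convex set $K$. The symbols $\lesssim$ and $\gtrsim$ hide universal
constants.

\section{Background}

\subsection{The factorized formulation}

Let $\Ln$ be a continuously differentiable loss on symmetric matrices,
and let $\cF\subseteq\R^{d\times r}$ be closed and convex. Put
$f(F)=\Ln(FF^\top)$ and $g=\nabla f$. Projected gradient descent is the
recursion
\begin{equation}\label{EqPGD}
F^{t+1}=\Pi_\cF\big(F^t-\eta\,g(F^t)\big).
\end{equation}
Write $M^*=F^*F^{*\top}$, let $\cE=\{F^*Q:Q\in O(r)\}$, and let $f^*$ be
the value of $f$ on $\cE$.\footnote{The definition of $\cE$ in \cite{CW}
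also asks for orthogonal columns, although Lemma 1 there works with the
whole orbit. Our proof of Theorem~\ref{ThmFro} applies to any nonempty
compact set on which $f$ is constant, and so covers both readings.}
Define
\[
D(F)=\min_{P\in\cE}\fro{F-P}\qquad\text{and}\qquad
\Dop(F)=\min_{P\in\cE}\op{F-P},
\]
so that $\Dop\le D\le\sqrt r\,\Dop$. The corresponding balls are
$\B_{\rm F}(\rho)=\{D\le\rho\}$ and $\B_{\rm op}(\rho)=\{\Dop\le\rho\}$.

An \emph{alignment} of $B$ to $X$ is a matrix $P\in\{BQ:Q\in O(r)\}$ that
minimizes $\fro{X-P}$. It is obtained from an SVD of $B^\top X$, and
$X^\top P$ is symmetric and positive semidefinite. Hence
\begin{equation}\label{EqProc}
X^\top P=(X^\top BB^\top X)^{1/2}.
\end{equation}

\subsection{Anchored updates}

Given an initial estimate $\Fh$, called the anchor, and a radius $\rho$,
let $A^t$ be an alignment of $\Fh$ to $F^t$. The anchored method is
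\begin{equation}\label{EqAnch}
F^{t+1}=\Pi_{K_t}\big(F^t-\eta\,g(F^t)\big),\qquad
K_t=\{X\in\cF:\op{X-A^t}\le\rho/2\}.
\end{equation}
It starts from any $F^0\in\cF$ with $\op{F^0-\Fh}\le\rho/2$. The ball has
to rotate because the point of $\cE$ nearest to $F^t$ moves with $t$,
and the analysis needs that point to be feasible.

\paragraph{Computation:}
Finding $A^t$ takes $O(dr^2)$ operations. If $\cF=\R^{d\times r}$, then
$\Pi_{K_t}(Y)$ is obtained by clipping the singular values of $Y-A^t$ at
$\rho/2$ and adding back $A^t$, at the same cost. Otherwise $K_t$ is an
intersection of two convex sets of $d\times r$ matrices, and Dykstra's
algorithm can be used. As in \cite{CW}, we analyze exact projections.

\section{Main results}

\subsection{Conditions on the pair $(f,\cF)$}

Fix $0<\alpha\le\beta$ and $\en\ge0$. Let $\bullet$ stand for either
${\rm F}$ or ${\rm op}$, and put $\cR=\cF\cap\B_\bullet(\rho)$.

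\begin{dfn}[Local descent]\label{DefD}
For each $F\in\cR$, there is an alignment $F_\pi$ of $F^*$ to $F$ such
that $F_\pi\in\cF$ and
\[
h(F):=\ip{g(F)}{F-F_\pi}\ge\alpha D^2(F)-\alpha\en^2 .
\]
\end{dfn}

This follows from the faithfulness and descent conditions of \cite{CW}.
The latter also imposes an inequality at every other point of $\cE$,
which we do not need. The next definition is their smoothness condition.

\begin{dfn}[Directional smoothness]\label{DefS}
For all $F,F'\in\cR$ and $P\in\cE$,
\[
|\ip{g(F)-g(F')}{F-P}|\le(\beta\fro{F-F'}+\alpha\en)\fro{F-P}.
\]
\end{dfn}

We use smoothness only through function values. Define the \emph{gain}
\[
\phi(F)=\min\{h(F)+\alpha\en^2,\ \beta D^2(F)\},
\]
which is at least $\alpha D^2(F)$ under the descent condition.

\begin{dfn}[Local Taylor condition with parameter $\Lambda$]\label{DefT}
For all $F\in\cR$, and all $X\in\cF$ with $\|X-F_\pi\|_\bullet\le\rho$,
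\begin{subequations}
\begin{align}
|f(F)-f^*-h(F)|&\le\beta D^2(F)+\alpha\en^2,\label{EqTa}\\
f(X)-f(F)-\ip{g(F)}{X-F}&\le\tfrac\Lambda2\fro{X-F}^2
+\tfrac12\phi(F)+6\alpha\en^2.\label{EqTb}
\end{align}
\end{subequations}
\end{dfn}

The slack $\phi(F)/2$ has two uses. It lets $\Lambda$ be independent of
the rank on operator-norm balls in our examples, and it makes the Taylor
condition a consequence of directional smoothness.

\begin{prop}\label{PropT}
Suppose that the descent condition holds on $\cR$. If $\bullet={\rm F}$,
put $\rho'=\rho$. If $\bullet={\rm op}$, assume $\rho\le\sigma_r/3$ and
put $\rho'=50\log(e\kappa)\rho$.
\begin{enumerate}
\item[(a)] Directional smoothness on $\cF\cap\B_\bullet(\rho')$ implies
the Taylor condition on $\cR$ with $\Lambda=30\beta^2/\alpha$.
\item[(b)] If $g$ is $\beta$-Lipschitz on $\cF\cap\B_\bullet(\rho')$,
then the Taylor condition holds on $\cR$ with $\Lambda=\beta$.
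\end{enumerate}
\end{prop}
\noindent The proof is in Section~\ref{SecPropT}.

\subsection{Linear convergence in a Frobenius basin}

\begin{thm}\label{ThmFro}
Suppose that the descent and Taylor conditions hold on
$\cF\cap\B_{\rm F}(\rho)$. Let $\tau\in(0,1]$ and $\rho_0=\rho/(1+\tau)$,
and assume $\en\le\rho_0/4$. Then for any $F^0\in\cF\cap\B_{\rm F}(\rho_0)$
and any step size $0<\eta\le\min\{1/\Lambda,\ \tau/(50\beta)\}$, the
iterates \eqref{EqPGD} satisfy
\begin{equation}\label{EqMain}
D^2(F^t)\le2\Big(1-\frac{\eta\alpha}{2}\Big)^tD^2(F^0)+16\en^2
\qquad\text{for all }t\ge0 .
\end{equation}
\end{thm}
\noindent The proof is in Section~\ref{SecFro}.

The choice $\rho=(1-\tau^2)\sigma_r$ gives $\rho_0=(1-\tau)\sigma_r$, which
is exactly the setting of \eqref{EqCW}. By Proposition~\ref{PropT}(a),
the hypotheses of \cite[Theorem 2]{CW} therefore yield the contraction
factor
\[
1-\min\Big\{\frac{\alpha^2}{60\beta^2},\ \frac{\tau\alpha}{100\beta}\Big\}.
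\]
The factor $\kappa^6$ is gone, and $\tau$ matters only when
$\tau\lesssim\alpha/\beta$. The Lipschitz condition of \cite{CW}, which
bounds $\fro{g}$, is not used, and $\rho$ may exceed $\sigma_r$. When $g$
is $\beta$-Lipschitz, the factor improves to $1-\tau\alpha/(100\beta)$.

\subsection{Linear convergence in an operator-norm basin}

\begin{thm}\label{ThmOp}
Suppose that the descent and Taylor conditions hold on
$\cF\cap\B_{\rm op}(\rho)$, where $\rho\le\sigma_r/3$, and that the anchor
satisfies
\begin{equation}\label{EqInit}
\op{\Fh\Fh^\top-M^*}\le\frac{\rho\,\sigma_r}{50}\qquad\text{or}\qquad
\Dop(\Fh)\le\frac{\rho}{100\log(e\kappa)} .
\end{equation}
Then for any step size $0<\eta\le\min\{1/\Lambda,\ 1/(50\beta)\}$, the
anchored iterates \eqref{EqAnch} are well defined, remain in
$\B_{\rm op}(\rho)$, and satisfy the bound \eqref{EqMain}.
\end{thm}
\noindent The proof is in Section~\ref{SecOp}.

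No upper bound on $\en$ is assumed. Since $D(F^0)\le\sqrt r\rho$, the
larger basin costs only a term $\log r$ in the logarithmic factor of the
iteration count. If $\Fh\in\cF$, we may take $F^0=\Fh$. A valid $F^0$
also exists whenever $\cE\subseteq\cF$, because the proof shows that
$\Dop(\Fh)\le\rho/2$.

The first condition in \eqref{EqInit} involves neither $r$ nor $\kappa$,
and it is the one that spectral methods provide. Suppose that $Z$ is
symmetric with $\op{Z-M^*}<\sigma_r^2/2$, and let $\Fh\Fh^\top$ be formed
from its top $r$ eigenpairs. Weyl's inequality then gives
\begin{equation}\label{EqSpec}
\op{\Fh\Fh^\top-M^*}\le2\op{Z-M^*}.
\end{equation}

The proofs of Theorems~\ref{ThmFro} and~\ref{ThmOp} use only the
inequalities in Definitions~\ref{DefD} and~\ref{DefT}. They remain valid
for any search direction $g$ that satisfies those inequalities, whether
or not it equals $\nabla f$.

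\subsection{Lower bounds}

A deterministic first-order method is a rule that chooses
$F^{t+1}\in\cF$ from the values of $f$ and $\nabla f$ at $F^0,\dots,F^t$.

\begin{thm}\label{ThmLower}
\begin{enumerate}
\item[(a)] Let $\beta\ge100\alpha$, $T\ge1$, $r=1$ and $d=2T+3$. There are
a set $\cF$ and a point $F^0$ with the following property. For every
deterministic first-order method, some pair $(\Ln,M^*)$ satisfies all
hypotheses of \cite[Theorem 2]{CW} with $\tau=1/2$ and $\en=0$, and yet
\[
D^2(F^T)\ge\big(1-(72\alpha/\beta)^2\big)^TD^2(F^0)>0 .
\]
\item[(b)] For any $\delta,\xi\in(0,1)$, there are a target with
$\sigma_1=\sigma_r=1$ and a quadratic loss minimized at $M^*$, whose
Hessian has all eigenvalues in $[1-\delta,1+\delta]$, with the following
property. For every $\eta>0$, there is a point $F^0\in\B_{\rm op}(\xi)$
from which the iterates \eqref{EqPGD} with $\cF=\R^{d\times r}$ satisfy
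$D(F^t)\not\to0$.
\end{enumerate}
\end{thm}
\noindent The proof is in Section~\ref{SecLower}.

By part (a) and Theorem~\ref{ThmFro}, reducing the error by a factor
$N\ge2$ takes order $(\beta/\alpha)^2\log N$ iterations in the worst case
under the hypotheses of \cite{CW} with $\tau=1/2$. In part (b), take
$\delta\le1/2$ and $\xi\le10^{-3}$. Corollary~\ref{CorRSC} below then shows
that the anchored method with $\Fh=F^0$ converges geometrically from
every point of $\B_{\rm op}(\xi)$.

\section{Consequences for specific models}

In each example we verify the Taylor condition directly, so no factor
$\log(e\kappa)$ appears.

\subsection{Matrix regression and restricted strongly convex losses}

Suppose that $\Ln$ is twice continuously differentiable, and that for
some $0<m\le L$,
\begin{equation}\label{EqRSC}
m\fro N^2\le\nabla^2\Ln(M)[N,N]\le L\fro N^2
\end{equation}
for all $M\succeq0$ of rank at most $2r$ and all symmetric $N$ of rank at
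most $3r$. The ratio $L/m$ is arbitrary. Let $\cF$ be any closed convex
set containing $\cE$, and assume that
$\nu:=\op{\nabla\Ln(M^*)}\le L\sigma_1^2$.

\begin{cor}\label{CorRSC}
If $\op{\Fh\Fh^\top-M^*}\le\frac{\sigma_r^2}{150}\sqrt{m/L}$, then the
anchored iterates with $\rho=\frac{\sigma_r}{3}\sqrt{m/L}$ and
$\eta=1/(1000L\sigma_1^2)$ satisfy
\[
D^2(F^t)\le2\Big(1-\frac{m}{9000L\kappa^2}\Big)^tD^2(F^0)
+\frac{144\,r\nu^2}{m^2\sigma_r^2}.
\]
\end{cor}
\noindent The proof is in Section~\ref{SecRSC}.

For comparison, \cite[Corollary 2]{CW} has $\kappa^{10}$ in the rate and
an additional factor $\kappa^2$ in the statistical error. The result of
\cite{Park} requires $D(F^0)\lesssim\sigma_rm/(L\kappa^2)$. The general
theorem of \cite{TMC} has a radius of the same order as ours, but in
Frobenius norm.

\paragraph{Initialization:}
Consider least squares with observations $y_i=\ip{X_i}{M^*}+e_i$,
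$i\le n$. Suppose that the entries of the $X_i$ are independent,
centered and sub-Gaussian with unit variance, and that the noise is
independent $N(0,\sigma^2)$. Condition \eqref{EqRSC} holds with constant
$m,L$, with high probability, once $n\gtrsim rd$ \cite{CP}. Let $Z$ be
the symmetric part of $n^{-1}\sum_iy_iX_i$. Bernstein's inequality on a
net of the sphere gives $\op{Z-M^*}\lesssim(\fro{M^*}+\sigma)\sqrt{d/n}$
and $\nu\lesssim\sigma\sqrt{d/n}$. By \eqref{EqSpec}, a sample size
$n\gtrsim d(r\kappa^4+\sigma^2/\sigma_r^4)$ suffices, whereas \cite{CW}
needs $n\gtrsim dr^2\kappa^4\log d$. The order $dr\kappa^4$ was obtained
for Gaussian designs and plain gradient descent in \cite{SZ}, with an
iteration count proportional to $\kappa^4$ instead of $\kappa^2$.

\subsection{Sparse PCA}

This example has a concave loss whose gradient does not vanish on $\cE$.
Let $F^*$ have orthonormal columns and at most $k$ nonzero rows. We
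observe a sample covariance matrix $\widehat\Sigma=\gamma M^*+I+W$ with
$\gamma\ge3$. Following \cite{CW}, take
\[
f(F)=-\ip{\widehat\Sigma}{FF^\top},\qquad
\cF=\{F:\op F\le1,\ \|F\|_{2,1}\le\|F^*\|_{2,1}\}.
\]
Assume that for some $\nu\le\gamma$, we have
$|\ip W{UV^\top}|\le\nu\fro U\fro V$ for all $U,V$ in the cone
$\{U:\|U\|_{2,1}\le2\sqrt k\fro U\}$. For $n\gtrsim k\log d$ Gaussian
samples, this holds with high probability with
$\nu\lesssim\gamma\sqrt{k\log d/n}$ \cite[Lemma 6]{CW}.

\begin{cor}\label{CorPCA}
If $\op{\Fh\Fh^\top-M^*}\le1/150$, then the anchored iterates with
$\rho=1/3$ and $\eta=1/(150\gamma)$ satisfy
\[
D^2(F^t)\le2\Big(1-\frac1{1800}\Big)^tD^2(F^0)
+\frac{48^2\,r\nu^2}{\gamma^2}.
\]
\end{cor}
\noindent The proof is in Section~\ref{SecPCA}. The corresponding result
\cite[Corollary 3]{CW} requires $D(F^0)<1$, and its contraction factor is
$1-c/r$.

\subsection{Low-rank and sparse matrix decomposition}

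Let $Y=M^*+S^*$, where $S^*$ is symmetric with at most $k\ge1$ nonzero
entries per row. Assume that
$\|F^*\|_{2,\infty}^2\le\omega:=\mu r\sigma_1^2/d$, and put
$\cF=\{F:\|F\|_{2,\infty}^2\le\omega\}$. We use the sparse estimator of Yi
et al.\ \cite{Yi}. For a symmetric matrix $R$, let $I_i$ index the $2k$
entries of largest magnitude in row $i$. Let $\mathcal T(R)$ keep the
entry $(i,j)$ if $j\in I_i$ and $i\in I_j$, and set it to zero otherwise.
The search direction is
\[
g(F)=2\big(FF^\top+\mathcal T(Y-FF^\top)-Y\big)F .
\]
As in \cite{CW}, we clip the entries of $Y$ to $[-\omega,\omega]$, and form
$\Fh$ from the top $r$ eigenpairs of the result.

\begin{cor}\label{CorDec}
If $\mu r\kappa^2k/d\le10^{-4}$, then the anchored iterates with
$\rho=\sigma_r/3$ and $\eta=1/(1000\sigma_1^2)$ satisfy
$D^2(F^t)\le2\big(1-\frac1{9000\kappa^2}\big)^tD^2(F^0)$.
\end{cor}
\noindent The proof is in Section~\ref{SecDec}. For bounded $\kappa$, the
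gradient methods in \cite{CW,Yi,TMC} require $k/d\lesssim1/(\mu r^{3/2})$.
The corollary reaches the order $1/(\mu r)$, which is known for methods
that compute repeated SVDs of $d\times d$ matrices \cite{Net}.

\section{Proofs of the general results}

\subsection{Proof of Theorem~\ref{ThmFro}}\label{SecFro}

The analysis of \cite{CW} tracks $D^2(F^t)$ alone, and incurs the factor
$\kappa^6$ when it compares successive alignments. We avoid that
comparison by tracking
\[
V(F)=D^2(F)+2\eta\,(f(F)-f^*).
\]
Call $X$ an \emph{admissible step of size $\eta$} from $F\in\cR$ if
$\|X-F_\pi\|_\bullet\le\rho$ and $X=\Pi_K(F-\eta g(F))$ for some closed
convex $K\subseteq\cF$ containing $F_\pi$. Such an $X$ belongs to $\cR$.
Write
\[
a=\eta\alpha,\qquad b=\eta\beta,\qquad c=1+3b,\qquad\lambda=\frac c{c+a}.
\]

\begin{lem}\label{LemStep}
Assume the descent and Taylor conditions for either norm, and let
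$0<\eta\le1/\Lambda$.
\begin{enumerate}
\item[(a)] For $F\in\cR$, we have $f(F)-f^*\ge-\beta D^2(F)-2\alpha\en^2$.
\item[(b)] An admissible step $X$ from $F$ satisfies
\[
\fro{X-F_\pi}^2+2\eta(f(X)-f^*)\le\min\{cD^2(F),\ \lambda V(F)\}+14a\en^2 .
\]
\item[(c)] If $b\le1/50$ and $F^1,\dots,F^t$ are successive admissible
steps from $F^0\in\cR$, then
\begin{equation}\label{EqSharp}
D^2(F^t)\le\frac{(1+4b)\big[\lambda^tD^2(F^0)+14(1-\lambda^t)\en^2\big]
+4b\en^2}{1-2b},
\end{equation}
and in particular \eqref{EqMain} holds at time $t$.
\end{enumerate}
\end{lem}

Given this lemma, it suffices to show that every step of \eqref{EqPGD} is
admissible. Suppose that the first $t\ge0$ steps are. We have
$D(F^0)\le\rho_0$, $\en^2\le\rho_0^2/16$ and $b\le\tau/50$, so
\eqref{EqSharp} gives
\[
D^2(F^t)\le\frac{1+17b/4}{1-2b}\rho_0^2\le(1+7b)\rho_0^2<\rho^2 .
\]
The curve $X(u)=\Pi_\cF(F^t-ug(F^t))$ is continuous, and $X(0)=F^t$. If
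the next step were not admissible, then $\fro{X(u)-F^t_\pi}=\rho$ for some
$u\in(0,\eta)$. This point $X(u)$ is an admissible step of size $u$.
Applying part (b) with step size $u$, and part (a) at $X(u)$, we obtain
\[
\rho^2-2b\rho^2-4b\en^2\le(1+3b)(1+7b)\rho_0^2+14b\en^2 .
\]
Hence $(1-2b)\rho^2\le(1+12b)\rho_0^2$, and so
$\rho^2\le(1+15b)\rho_0^2<(1+\tau)^2\rho_0^2=\rho^2$. This contradiction
completes the induction. \qed

\subsubsection{Proof of Lemma~\ref{LemStep}}

Part (a) follows from \eqref{EqTa} and the bound $h(F)\ge-\alpha\en^2$.

For part (b), abbreviate the values at $F$ by $D,h,\phi,V$, and put
$\Xi=X-F$. Since $F_\pi\in K$, the optimality condition for the projection
gives $\ip{\Xi+\eta g(F)}{X-F_\pi}\le0$. Moreover,
$2\ip\Xi{X-F_\pi}=\fro{X-F_\pi}^2+\fro\Xi^2-D^2$. Therefore
\[
\fro{X-F_\pi}^2\le D^2-\fro\Xi^2-2\eta h-2\eta\ip{g(F)}\Xi .
\]
Adding $2\eta$ times \eqref{EqTb} cancels the last inner product. As
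$\eta\Lambda\le1$, the result is
\[
\fro{X-F_\pi}^2+2\eta(f(X)-f^*)\le V-w+14a\en^2,\qquad
w:=2\eta(h+\alpha\en^2)-\eta\phi .
\]
The definition of $\phi$ gives $w\ge\eta\phi\ge aD^2$. By \eqref{EqTa} and
the bound $\eta\phi\le bD^2$,
\[
V\le(1+2b)D^2+2\eta(h+\alpha\en^2)\le cD^2+w\le\frac{c+a}{a}\,w .
\]
Thus $V-w\le cD^2$ and $V-w\le\lambda V$, which proves (b).

For part (c), the case $t=0$ is trivial. The left side in (b) is at least
$V(X)$. We use the first term of the minimum at the first step and the
second term afterwards, and find by induction that
\[
V(F^t)\le(c+a)\big[\lambda^tD^2(F^0)+14(1-\lambda^t)\en^2\big],
\qquad t\ge1 .
\]
Here $c+a\le1+4b$, while (a) gives $V(F^t)\ge(1-2b)D^2(F^t)-4b\en^2$. This
proves \eqref{EqSharp}. Finally, $b\le1/50$ implies $\lambda\le1-a/2$,
$\frac{1+4b}{1-2b}\le2$ and $\frac{14+60b}{1-2b}\le16$. \qed

\subsection{Proof of Theorem~\ref{ThmOp}}\label{SecOp}

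We must show that $F^t_\pi\in K_t$ for all $t$. This requires comparing
the alignments of $\Fh$ and $F^*$ to the same iterate, with a bound that
depends on the error of the anchor and not on the larger error of the
iterate. In the following two lemmas, $X\in\R^{d\times r}$ has smallest
singular value $s>0$, and we put $G=X^\top X$ and $\kappa_X=\op X/s$.

\begin{lem}\label{LemAlign}
Suppose that $\op{X-B}\le\theta s$ with $\theta\le1/2$, and let $P$ be an
alignment of $B$ to $X$. Then
\[
(1-\theta)G\preceq X^\top P\preceq(1+\theta)G,\qquad
\op{(X-P)G^{-1/2}}\le\sqrt2\,\theta,\qquad P^\top P\preceq3G .
\]
\end{lem}

\begin{lem}\label{LemStable}
Let $P_1,P_2\in\R^{d\times r}$. Suppose that $S_i=X^\top P_i$ is symmetric
with $G/2\preceq S_i\preceq2G$ for $i=1,2$, and that
$P_1^\top P_1\preceq3G$. Then
\[
\op{P_1-P_2}\le\min\Big\{\frac{14}{s}\op{P_1P_1^\top-P_2P_2^\top},\ \
(33+16\log\kappa_X)\min_{Q\in O(r)}\op{P_1-P_2Q}\Big\}.
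\]
\end{lem}

We record that every $X\in\B_{\rm op}(\sigma_r/3)$ satisfies
\begin{equation}\label{EqSing}
s\ge\tfrac23\sigma_r,\qquad\op X\le\tfrac43\sigma_1,\qquad
33+16\log\kappa_X\le50\log(e\kappa).
\end{equation}

\paragraph{The initial point:}
We claim that $\Dop(\Fh)\le\rho/2$. This is immediate under the second
condition in \eqref{EqInit}. Under the first, put $X=\Fh$ and
$N=XX^\top-M^*$. Then $\op N\le\sigma_r^2/150$, so
$s^2\ge\frac{149}{150}\sigma_r^2$ and
$\pm X^\top NX\preceq\op N G\preceq G^2/149$. Let $P_2$ be an alignment of
$F^*$ to $X$. By \eqref{EqProc}, we have $S_2^2=G^2-X^\top NX$. The matrix
square root is operator monotone \cite{Bha}, so $G/2\preceq S_2\preceq2G$.
Lemma~\ref{LemStable} with $P_1=X$ now gives
$\op{\Fh-P_2}\le14\op N/s\le\rho/2$, as claimed. It follows that
$F^0\in\cR$.

\paragraph{The induction:}
Suppose that $F^t\in\cR$, and that $F^t$ is within operator distance
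$\rho/2$ of some rotation of $\Fh$. Both statements hold for $t=0$. Take
$X=F^t$. By \eqref{EqSing}, we have $\rho\le s/2$, so Lemma~\ref{LemAlign}
applies with $\theta=1/2$ to both $P_1=A^t$ and $P_2=F^t_\pi$.
Lemma~\ref{LemStable}, combined with \eqref{EqSing} and \eqref{EqInit},
yields
\[
\op{A^t-F^t_\pi}\le\min\Big\{\frac{21}{\sigma_r}\op{\Fh\Fh^\top-M^*},\
50\log(e\kappa)\Dop(\Fh)\Big\}\le\frac\rho2 .
\]
Thus $F^t_\pi\in K_t$, and $F^{t+1}$ is well defined. It satisfies
$\op{F^{t+1}-A^t}\le\rho/2$, and hence $\op{F^{t+1}-F^t_\pi}\le\rho$. So
the step is admissible, and both statements hold at time $t+1$. The
theorem follows from Lemma~\ref{LemStep}(c). \qed

\subsubsection{Proof of Lemma~\ref{LemAlign}}

Put $S=X^\top P$. For any $v\in\R^r$, equation \eqref{EqProc} gives
$\|Sv\|=\|B^\top Xv\|$, and
\[
\|B^\top Xv-Gv\|\le\theta s\|Xv\|\le\theta\|Gv\| .
\]
Hence $(1-\theta)^2G^2\preceq S^2\preceq(1+\theta)^2G^2$, and taking square
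roots proves the first claim. Next, $U=XG^{-1/2}$ has orthonormal columns.
The matrix $U^\top(X-P)G^{-1/2}=I-G^{-1/2}SG^{-1/2}$ has norm at most
$\theta$. Writing $P=BQ$, we also have
$(I-UU^\top)(X-P)=(I-UU^\top)(X-B)Q$, so $(I-UU^\top)(X-P)G^{-1/2}$ has
norm at most $\theta$ as well. The two parts have orthogonal ranges, which
proves the second claim. The third follows from
$\op{PG^{-1/2}}\le1+1/\sqrt2\le\sqrt3$. \qed

\subsubsection{Proof of Lemma~\ref{LemStable}}

Put $H=P_1-P_2$, $J=P_1X^\top$ and
$N=P_1P_1^\top-P_2P_2^\top=P_1H^\top+HP_2^\top$. Since $H^\top X=S_1-S_2$ is
symmetric, multiplying by $X$ gives the Sylvester equation
\[
JH+HS_2=NX .
\]
The hypotheses imply $\op{XS_i^{-1/2}}\le\sqrt2$ and
$\op{P_1S_1^{-1/2}}\le\sqrt6$. From $J^j=P_1S_1^{j-1}X^\top$, we obtain for
$u\ge0$ that
\[
e^{-uJ}=I-P_1S_1^{-1/2}(I-e^{-uS_1})S_1^{-1/2}X^\top,\qquad
\op{e^{-uJ}}\le1+\sqrt{12}\le\tfrac92 .
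\]
In particular $e^{-uJ}He^{-uS_2}\to0$ as $u\to\infty$. Integrating its
derivative gives
\begin{equation}\label{EqInt}
H=\int_0^\infty e^{-uJ}NXe^{-uS_2}\,du .
\end{equation}
The eigenvalues of $S_1$ and $S_2$ lie in $[s^2/2,\,2\op X^2]$, and
$\sup_{x\ge0}\sqrt x\,e^{-ux/2}=(eu)^{-1/2}$. Therefore
$\op{Xe^{-uS_2}}\le\sqrt2\,(eu)^{-1/2}e^{-us^2/4}$, and
\[
\op H\le\frac92\sqrt{\frac2e}\cdot\frac{2\sqrt\pi}{s}\op N
\le\frac{14}s\op N .
\]

For the second bound, fix $Q\in O(r)$ and put $E=P_1-P_2Q$, so that
$N=P_1E^\top+EQ^\top P_2^\top$. Since $e^{-uJ}P_1=P_1e^{-uS_1}$, the
integrand in \eqref{EqInt} equals
\[
P_1e^{-uS_1}E^\top Xe^{-uS_2}+e^{-uJ}EQ^\top S_2e^{-uS_2}.
\]
Both $\op{S_1^{1/2}e^{-uS_1}}\op{S_2^{1/2}e^{-uS_2}}$ and
$\op{S_2e^{-uS_2}}$ are at most $\min\{2\op X^2,1/u\}\,e^{-us^2/4}$. The
integrand thus has norm at most $(\sqrt{12}+\frac92)\op E\le8\op E$ times
this function. Splitting the integral at $u=1/(2\op X^2)$ and $u=4/s^2$
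gives
\[
\op H\le8\big(2+\log(8\kappa_X^2)\big)\op E\le(33+16\log\kappa_X)\op E .
\]
This proves the lemma. \qed

\subsection{Proof of Proposition~\ref{PropT}}\label{SecPropT}

Let $F$ and $X$ be as in Definition~\ref{DefT}, and put $P=F_\pi$ and
$D=D(F)$. The convex set $\{Y\in\cF:\|Y-P\|_\bullet\le\rho'\}$ lies in
$\cF\cap\B_\bullet(\rho')$, and contains $P$ and $X$. It also contains $F$.
For the operator norm, this follows from Lemmas~\ref{LemAlign}
and~\ref{LemStable} applied at the point $F$, with $P_1=F$ and $P_2=P$,
together with \eqref{EqSing}. We may therefore integrate along the
segments $[P,F]$ and $[F,X]$, and part (b) is immediate.

For part (a), directional smoothness gives
\[
|f(F)-f^*-h(F)|\le\int_0^1|\ip{g(F)-g(P+u(F-P))}{F-P}|\,du
\le\tfrac\beta2D^2+\alpha\en D,
\]
which implies \eqref{EqTa}. Next put $\ell=\fro{X-F}$ and $F_u=F+u(X-F)$.
We decompose
\begin{align*}
\ip{g(F_u)-g(F)}{X-F}={}&\ip{g(F_u)-g(X)}{X-P}+\ip{g(X)-g(F)}{X-P}\\
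&-\ip{g(F_u)-g(F)}{F-P}.
\end{align*}
Definition~\ref{DefS} applies to each of the three terms, and
$\fro{X-P}\le D+\ell$. After integrating over $u\in[0,1]$, the left side
of \eqref{EqTb} is at most
\[
2\beta\ell D+\tfrac32\beta\ell^2+3\alpha\en D+2\alpha\en\ell .
\]
We now use the inequalities
\[
2\beta\ell D\le\tfrac\alpha{10}D^2+\tfrac{10\beta^2}\alpha\ell^2,\qquad
3\en D\le\tfrac25D^2+\tfrac{45}8\en^2,\qquad
2\en\ell\le\tfrac13\en^2+3\ell^2 .
\]
The total is at most
$15\beta^2\ell^2/\alpha+\frac\alpha2D^2+6\alpha\en^2$. Since
$\alpha D^2\le\phi(F)$, this proves \eqref{EqTb}. \qed

\subsection{Proof of Theorem~\ref{ThmLower}}\label{SecLower}

\subsubsection{Proof of part (a)}

Write $F=(x,y)\in\R\times\R^{2T+2}$, and take $\cF=\{x=1\}$ and
$F^0=(1,0)$. Put $q=72\alpha/\beta<1$ and $R_t^2=\frac14(1-q^2)^t$. Let
$\gamma_t=qR_t$ for $t<T$ and $\gamma_T=R_T$, so that
$\sum_{j=t}^T\gamma_j^2=R_t^2$.

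\paragraph{The adversary:}
When the method produces $F^t=(1,y_t)$, choose a unit vector $v_t$
orthogonal to $y_0,\dots,y_t$ and $v_0,\dots,v_{t-1}$. The target will be
$F^*=(1,y^*)$ with $y^*=\sum_{j\le T}\gamma_jv_j$. Put $z_t=y_t-y^*$ and
$\bar y_t=y_t-\sum_{j<t}\gamma_jv_j$. Whatever the later choices are,
$\|z_t\|^2=\|\bar y_t\|^2+R_t^2$, so this number is known at time $t$.
For $t<T$, a repeated query receives its earlier answer. A new query
receives the value $\alpha\|z_t\|^2$ and the gradient
\[
\big(2\alpha\|z_t\|^2-\ip{g_t}{y_t},\ g_t\big),\qquad
g_t:=2\alpha(\bar y_t-R_tv_t/q).
\]
Note that $\ip{g_t}{z_t}=2\alpha\|z_t\|^2$ and
$\|g_t\|\le2\alpha\|z_t\|/q$. Since $\|F+F^*\|\ge2$ on $\cF$, we have
$D(F^0)=1/2$ and $D(F^T)\ge R_T$, which is the claimed bound. It remains
to find a valid loss that gives these answers.

\paragraph{Interpolation:}
For each new query with $t<T$, put $u_t=z_t/\|z_t\|$ and
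$w_t=(g_t-2\alpha z_t)/\|z_t\|$. Then $w_t\perp u_t$ and
$\|w_t\|\le2\alpha/q$. The lines $\R u_t$ are distinct, because the $z_t$
are distinct and $\ip{z_t}{v_T}=-\gamma_T\ne0$ for all $t$. Let
$\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac14]$ and to $0$
on $[1,\infty)$, with $|\chi'|\le2$. Define $H(0)=0$ and
\[
H(z)=\alpha\|z\|^2+\sum_t\chi\big(\psi_t(z)/\theta^2\big)\ip{u_t}z\ip{w_t}z,
\qquad\psi_t(z)=1-\frac{\ip{u_t}z^2}{\|z\|^2}.
\]
Here $0<\theta\le q/4$ is so small that the cones $\{\psi_t\le\theta^2\}$
are disjoint. On the $t$-th cone, $|\ip{w_t}z|\le\theta\|w_t\|\|z\|$ and
$\|\nabla\psi_t(z)\|\le2\theta/\|z\|$. The gradient of the $t$-th summand
therefore has norm at most $5\|w_t\|\|z\|$. It follows that $H$ is even,
homogeneous of degree two and continuously differentiable, with
\[
\ip{\nabla H(z)}z=2H(z)\ge\alpha\|z\|^2,\qquad
\|\nabla H(z)\|\le\frac{12\alpha}q\|z\|=\frac\beta6\|z\| .
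\]
Also $H(z_t)=\alpha\|z_t\|^2$ and $\nabla H(z_t)=g_t$. We claim that
\begin{equation}\label{EqRadial}
|\ip{\nabla H(z)-\nabla H(z')}z|\le\beta\|z-z'\|\|z\| .
\end{equation}
If $\|z'\|>2\|z\|$, this follows from $\|z\|+\|z'\|\le3\|z-z'\|$.
Otherwise the inner product equals
$2H(z)-2H(z')-\ip{\nabla H(z')}{z-z'}$, and
$\|\nabla H\|\le\beta\|z\|/3$ on the segment $[z,z']$, which again gives
\eqref{EqRadial}.

\paragraph{The loss:}
Let $\Phi(x,y)=y-xy^*$, and let $\varphi$ be a smooth function with
$\varphi(s)=1/s$ for $s\ge1/2$. Put $\Ln(M)=\varphi(M_{11})H(\Phi Me_1)$.
Then $f(F)=H(\Phi F)$ near $\cF$. At $F=(1,y)$, with $z=y-y^*$, the
gradient is $(-\ip{\nabla H(z)}{y^*},\nabla H(z))$, in agreement with the
answers above.

We have $\sigma_1=\sqrt5/2$, so $D(F^0)\le\sigma_1/2$ and
$\rho=\frac34\sigma_1<1$. On $\cR$, the nearest point of
$\cE=\{\pm F^*\}$ is therefore $F^*\in\cF$, which gives faithfulness.
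Since $\Phi F^*=0$, for $F,F'\in\cR$ and either sign we have
\[
\ip{\nabla f(F')}{F\mp F^*}=\ip{\nabla H(z')}z,\qquad
\|z\|\le\|F\mp F^*\| .
\]
Hence $\ip{\nabla f(F)}{F-P}\ge\alpha D^2(F)$ for both $P\in\cE$, which
implies the descent condition of \cite{CW}. Their smoothness condition
follows from \eqref{EqRadial}. Finally,
$\|\nabla f(F)\|\le\sigma_1\|\nabla H(z)\|\le\beta\sigma_1$ on $\cR$, which
is their Lipschitz condition. \qed

\subsubsection{Proof of part (b)}

The loss will collect small errors from many columns and apply them to a
single column. We are free to decrease $\delta$. Put $\vartheta=\xi/2$,
and in $\R^2$ let $v=(-\sin\vartheta,\cos\vartheta)$ and
$x_0=(\cos2\vartheta,\sin2\vartheta)$. For an integer $p$ to be chosen,
let $M^*=\diag(e_1e_1^\top,I_p,1,I_p)$, where $e_1\in\R^2$. Let
$U_1,\dots,U_4$ be supported on the four diagonal blocks, and equal there
to $vv^\top$, $I_p/\sqrt p$, $1$ and $I_p/\sqrt p$ respectively. With
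$N=M-M^*$, define
\[
\Ln(M)=\tfrac12\fro N^2-\delta\ip N{U_1}\ip N{U_2}
-\delta\ip N{U_3}\ip N{U_4}.
\]
The $U_j$ are orthonormal, so the Hessian is as required. Gradient descent
preserves the form $F=\diag(x,zI_p,x',z'I_p)$ with $x\in\R^2$ and
$z,x',z'\in\R$. The pairs $(x,z)$ and $(x',z')$ evolve independently.

Put $\omega=1/(2\delta\sqrt p)$ and $z=1+\omega u$. On the first pair,
gradient descent is Euler's scheme with step $2\eta$ for the system
\begin{equation}\label{EqODE}
\begin{aligned}
\dot x&=\big(e_1e_1^\top-\|x\|^2I+u(1+\omega u/2)\,vv^\top\big)x,\\
\dot u&=\big(-2u(1+\omega u/2)+2\delta^2(\ip vx^2-v_1^2)\big)(1+\omega u).
\end{aligned}
\end{equation}
The points $(x,u)=(\pm e_1,0)$ are equilibria for all $\delta$ and
$\omega$. At $\delta=\omega=0$, their Jacobians have eigenvalues
$-2,-1,-2$. Quadratic Lyapunov functions for these Jacobians give fixed
open neighborhoods $\mathcal U_\pm$ from which the Euler iterates converge
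to $(\pm e_1,0)$, for all sufficiently small $\delta,\omega,\eta$.

\paragraph{The limiting flow:}
For $\delta=\omega=0$, the solution from $(x_0,u_0)$ is $u=u_0e^{-2t}$ and
\[
x(t)=y(t)\Big(1+2\int_0^t\|y\|^2\Big)^{-1/2},\quad\text{where}\quad
\dot y=(e_1e_1^\top+u_0e^{-2t}vv^\top)y,\quad y(0)=x_0 .
\]
In the time variable $u_0t$, the equation for $y$ tends to
$\dot y=vv^\top y$ as $u_0\to\infty$. Since
$\ip v{x_0}=\sin\vartheta>0$, the direction of the solution of that
equation tends to $v$. We can thus fix $u_0>0$ such that $y$ enters the
quadrant $\{y_1<0<y_2\}$. In the coordinates $(-y_1,y_2)$, the coefficient
matrix has nonnegative entries. So $y$ stays in this quadrant, and
$-e^{-t}y_1$ is positive and nondecreasing from then on. Moreover,
$\|y(t)\|\le e^{t+u_0/2}$, so $\dot y_2$ is integrable and $e^{-t}y_1$ is
bounded. Hence $e^{-t}y$ tends to a negative multiple of $e_1$, and
$x(t)\to-e_1$.

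This trajectory reaches $\mathcal U_-$ in finite time. On bounded time
intervals, the Euler scheme for \eqref{EqODE} converges to it as
$(\delta,\omega,\eta)\to0$. There is thus an $\eta_0>0$ such that whenever
$\delta,\omega,\eta\le\eta_0$, the sets $\mathcal U_\pm$ are attracted as
above and the iterates from $(x_0,u_0)$ converge to $(-e_1,0)$. Fix
$\delta\le\eta_0$, and take $p$ so large that
$\omega\le\min\{\xi/u_0,\ \xi\eta_0\}$.

\paragraph{Step sizes $\eta\le\eta_0$:}
Set $x'=z'=1$, and consider initial points $(x,u)$ on the segment from
$(e_1,0)$ to $(x_0,u_0)$. They all lie in $\B_{\rm op}(\xi)$. The iteration
commutes with $z\mapsto-z$, so the four solutions $(x,z)=(\pm e_1,\pm1)$
have disjoint open basins of attraction. If $D(F^t)\to0$, then the initial
point lies in one of these basins. The endpoints of the segment lie in
different basins. By connectedness, some point of the segment lies in
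none.

\paragraph{Step sizes $\eta>\eta_0$:}
Start from $x=e_1$, $z=x'=1$ and $z'=(1-\omega/\eta)^{1/2}$, which is a
point of $\B_{\rm op}(\xi)$. The first step sends $x'$ to
$1+2\eta\delta\sqrt p\,(z'^2-1)=0$. It stays zero afterwards, so
$D(F^t)\ge1$ for all $t\ge1$. \qed

\section{Proofs of the corollaries}

In each case $\cE\subseteq\cF$, and we verify the hypotheses of
Theorem~\ref{ThmOp}. Fix $F\in\cF\cap\B_{\rm op}(\rho)$, and write
$P=F_\pi$, $\Delta=F-P$, $D=\fro\Delta$ and $M=FF^\top$.

\subsection{Proof of Corollary~\ref{CorRSC}}\label{SecRSC}

We use the parameters
\[
\alpha=\tfrac29m\sigma_r^2,\qquad\beta=20L\sigma_1^2,\qquad
\Lambda=40L\sigma_1^2,\qquad\en=\frac{3\sqrt r\,\nu}{m\sigma_r}.
\]
Put $G=F^\top F$ and $T=F\Delta^\top+\Delta F^\top$, so that
$M-M^*=T-\Delta\Delta^\top$. Since $F^\top\Delta$ is symmetric, we have
$\fro T^2=2\fro{\Delta G^{1/2}}^2+2\fro{F^\top\Delta}^2$. By
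\eqref{EqSing}, Lemma~\ref{LemAlign} applies at $F$ with
$\theta=\frac12\sqrt{m/L}$. Consequently,
\begin{equation}\label{EqTbounds}
\tfrac89\sigma_r^2D^2\le\fro T^2\le8\sigma_1^2D^2,\qquad
\fro{\Delta\Delta^\top}\le\op{\Delta G^{-1/2}}\fro{\Delta G^{1/2}}
\le\theta\fro T .
\end{equation}
In particular, $\fro{M-M^*}\le\frac32\fro T$.

\paragraph{Local descent:}
Let $W=\nabla\Ln(M^*)$, and let $\cH$ be the average of the Hessian over
the segment $[M^*,M]$. By \eqref{EqRSC}, it is an inner product on the
symmetric matrices with range in any fixed subspace of dimension at most
$3r$. We have
$h(F)=\ip{\nabla\Ln(M)}T=\cH[T-\Delta\Delta^\top,T]+\ip WT$, and
\[
\cH[\Delta\Delta^\top,\Delta\Delta^\top]\le L\theta^2\fro T^2
\le\tfrac14\cH[T,T].
\]
By the Cauchy--Schwarz inequality, and since $T$ has rank at most $2r$,
\begin{equation}\label{EqDesc}
h(F)\ge\tfrac m2\fro T^2-\sqrt{2r}\,\nu\fro T
\ge\tfrac m4\fro T^2-\alpha\en^2 .
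\end{equation}
With \eqref{EqTbounds}, this proves the descent condition and the bound
$\phi(F)\ge\frac m4\fro T^2$.

\paragraph{Taylor condition:}
Let $\op{X-P}\le\rho$, and put $\Xi=X-F$ and $M'=XX^\top$. Then
\begin{align*}
f(X)-f(F)-\ip{\nabla f(F)}\Xi={}&\big[\Ln(M')-\Ln(M)
-\ip{\nabla\Ln(M)}{M'-M}\big]\\
&+\ip W{\Xi\Xi^\top}+\cH[M-M^*,\Xi\Xi^\top].
\end{align*}
Since $\fro{M'-M}\le\frac83\sigma_1\fro\Xi$, the bracket lies between $0$
and $4L\sigma_1^2\fro\Xi^2$. The second term is at most
$L\sigma_1^2\fro\Xi^2$ in absolute value. For the third, the identity
$\Xi=(X-P)-\Delta$ gives $\op{\Xi G^{-1/2}}\le(1+\sqrt2)\theta$, and so
$\fro{\Xi\Xi^\top}\le\frac43(1+\sqrt2)\theta\sigma_1\fro\Xi$. Hence
\[
|\cH[M-M^*,\Xi\Xi^\top]|\le(1+\sqrt2)\sqrt{mL}\,\sigma_1\fro T\fro\Xi
\le\tfrac m8\fro T^2+12L\sigma_1^2\fro\Xi^2 .
\]
Altogether,
\begin{equation}\label{EqRem}
|f(X)-f(F)-\ip{\nabla f(F)}\Xi|\le\tfrac m8\fro T^2
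+17L\sigma_1^2\fro\Xi^2 .
\end{equation}
This proves \eqref{EqTb}. Taking $X=P$ and using \eqref{EqTbounds} proves
\eqref{EqTa}. \qed

\subsection{Proof of Corollary~\ref{CorPCA}}\label{SecPCA}

Because $\op F\le1$ and $\Dop(F)\le1/3$, the positive semidefinite matrix
$S=P^\top F$ has its eigenvalues in $[2/3,1]$. With $B=I-S$, it follows
that $D^2\le2\tr B\le r$. The constraint $\|F\|_{2,1}\le\|P\|_{2,1}$ and
the row sparsity of $P$ give $\|\Delta\|_{2,1}\le2\sqrt kD$. Thus both $P$
and $\Delta$ belong to the cone on which $W$ is controlled, and
\begin{align*}
h(F)&=2\gamma\tr(SB)+2\tr B-2D^2-2\ip{W(P+\Delta)}\Delta\\
&\ge\big(\tfrac23\gamma-1\big)D^2-4\nu\sqrt r\,D
\ \ge\ \tfrac\gamma6D^2-\frac{24r\nu^2}\gamma .
\end{align*}
This is the descent condition with $\alpha=\gamma/6$ and
$\en=12\sqrt r\,\nu/\gamma$. Next, the quantity
$f(F)-f^*-h(F)=\ip{\widehat\Sigma\Delta}\Delta$ lies between $0$ and
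$(\gamma+1+\nu)D^2$, so \eqref{EqTa} holds with $\beta=3\gamma$. Since $f$
is concave, \eqref{EqTb} holds with $\Lambda=\beta$. \qed

\subsection{Proof of Corollary~\ref{CorDec}}\label{SecDec}

The entries of $M^*$ are bounded by $\omega$. The clipped matrix therefore
differs from $M^*$ only on the support $\Omega^*$ of $S^*$, and by at most
$2\omega$ in each entry. The difference has operator norm at most
$2k\omega$. Since $k\omega\le10^{-4}\sigma_r^2$, the bound \eqref{EqSpec}
gives \eqref{EqInit}.

We pair the direction $g$ with the function
$f(F)=\frac12\fro{FF^\top-M^*}^2$, which is used only in the analysis. Put
$N=M-M^*$, $R=Y-M=S^*-N$ and $Z=\mathcal T(R)-S^*$, so that
$g(F)=\nabla f(F)+2ZF$. Let $\Omega$ be the set of entries kept by
$\mathcal T$. With subscripts denoting restriction to a set of entries,
\[
Z=-N_{\Omega\cup\Omega^*}-R_{\Omega^*\setminus\Omega}.
\]
If $j\notin I_i$, then at least $k$ indices $l\in I_i$ have
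$(i,l)\notin\Omega^*$, and each satisfies $|N_{il}|=|R_{il}|\ge|R_{ij}|$.
By symmetry, every $(i,j)\notin\Omega$ thus satisfies
$R_{ij}^2\le(\|N_{i\cdot}\|^2+\|N_{j\cdot}\|^2)/k$. Summing over
$\Omega^*\setminus\Omega$ gives $\fro Z\le(1+\sqrt2)\fro N$. Each row of
$Z$ has at most $3k$ nonzero entries, and $F\in\cF$, so
\[
\fro{2ZF}\le2\sqrt{3k\omega}\,\fro Z\le13\sqrt{k\omega}\,\fro T
\le0.13\,\sigma_r\fro T .
\]
We combine this bound with \eqref{EqTbounds}--\eqref{EqRem} for $m=L=1$ and
$\nu=0$, and obtain
\[
h(F)\ge\tfrac13\fro T^2,\qquad
|f(X)-f(F)-\ip{g(F)}\Xi|\le\tfrac16\fro T^2+18\sigma_1^2\fro\Xi^2 .
\]
Take $\alpha=\frac29\sigma_r^2$, $\beta=20\sigma_1^2$,
$\Lambda=40\sigma_1^2$ and $\en=0$. Then $\phi(F)\ge\frac13\fro T^2$, and
the descent and Taylor conditions follow from \eqref{EqTbounds}. \qed

\section{Discussion}

We have determined the order of the deterministic iteration complexity
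under the conditions of Chen and Wainwright, and extended their theory to
initial points that are accurate only in operator norm. Some questions
remain. The ratio $\beta/\alpha$ is of order $\kappa^2$ in matrix
regression, and it would be useful to combine the anchor with the
preconditioning of \cite{TMC} under general constraints. We do not know
whether the factor $\log(e\kappa)$ is needed in Proposition~\ref{PropT} or
in the second condition of \eqref{EqInit}. Finally, our step sizes depend
on the problem parameters, and the lower bound in
Theorem~\ref{ThmLower}(a) does not cover randomized methods.

\end{document}
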